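# Sharp Penalty Thresholds for the MDL Interpretation of Lasso Under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Kawakita and Takeuchi proved that, for Gaussian covariates and Gaussian noise, column-normalized lasso defines a code whose redundancy bounds its Rényi risk. They left non-normal noise open. We determine how far their conclusion and their method extend. Let the noise density $e^{-\rho}$ be known, even and log-concave, with $\rho$ of at most polynomial growth. Let the penalty be $\sqrt{2cn\log m}\,\|\theta\|_{w,1}+\mu_2$, where the sample size $n$ and the feature number $m$ satisfy $1\ll\mu_2\ll\log m\ll n$. We prove three sharp thresholds for $c$. For Gaussian covariates and Rényi order at most $1/4$, the risk bound has as its threshold the Fisher information. Kraft's inequality for all designs has as its threshold the sub-Gaussian constant of the score. Codelength validity, the two-stage condition used in earlier work, has as its threshold the maximal curvature of $\rho$. The three coincide only for Gaussian noise. For Laplace noise, a coefficient $(1+\delta)\sqrt{2n\log 2m}$ gives both a code and the risk bound at every fixed order in $(0,1)$, whereas codelength validity and restricted risk validity each require a coefficient of order $n$.

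***Index Terms*—** Lasso, MDL principle, risk bound, random design, log-concave noise, two-stage code, lower bound.

## I. Introduction

Barron and Cover's theory (BC theory) [2] justifies the minimum description length (MDL) principle by an inequality of the form

$$\text{statistical risk}\le\text{redundancy}.\tag{1}$$

Kawakita and Takeuchi [1] call an estimator *BC-proper* if its objective function is a codelength (their Condition 1) and it satisfies a bound like (1) (their Condition 2). They prove that lasso with column normalization is BC-proper when covariates and noise are Gaussian. Following [3], [4], they compare the penalized likelihood with a two-stage code on a quantized parameter space. The two comparisons they need are called *codelength validity* and *restricted risk validity*.

Their conclusion lists non-normal noise as an open problem and reports that tracing their proof does not readily solve it. We show that there is an obstruction to the method, although the conclusion survives. Write the noise density as $e^{-\rho}$ and the coefficient of the $\ell_1$ norm as $\sqrt{2cn\log m}$. Table I summarizes our main theorem.

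**TABLE I. Sharp thresholds for $c$, under the assumptions of Theorem 1**

| property | threshold |
|---|---|
| risk bound (1), Gaussian covariates, order $\lambda\le1/4$ | Fisher information $J$ |
| Kraft's inequality for every design | sub-Gaussian constant $V$ of the score |
| codelength validity | maximal curvature $\kappa$ of $\rho$ |

We always have $J\le V\le\kappa$. For $V<c<\kappa$, lasso is BC-proper, but no quantization and no assignment of parameter codelengths makes its penalty codelength valid. This interval is nonempty whenever $\rho$ is Lipschitz. For Laplace noise it is unbounded, and codelength validity holds only for coefficients $(1-o(1))n$ or larger. At coefficient $n$, the zero vector already minimizes the objective for every data set.

### A. Relation to Earlier Work

The rounding argument that gives the sufficiency of $\kappa$ is from [3], [4]. Miyaguchi and Yamanishi [5] also use a curvature bound to control the normalizer of a penalized likelihood. Miyamoto, Barron and Takeuchi [6] observed that, in fixed dimension, the difference between empirical and expected Fisher information increases the regret of two-stage codes. They remove this loss by enlarging the model. Our lower bounds show a related loss in the leading coefficient for lasso. They concern codewords inside the model, as in the definitions of [1]. Grünwald and Mehta [7] obtain risk bounds from Shtarkov-type integrals without quantization, but not the thresholds considered here.

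Penalties of order $\sqrt{n\log m}$ are known to work for least absolute deviations under sparsity and eigenvalue conditions [8], [9]. We need neither condition. The use of Gordon's inequality [10], [11] to compare training loss with an envelope of the test loss is due to Zhou et al. [12], [13], who also treat Lipschitz losses. Their general bounds carry a relative error of order at least $n^{-1/2}$, while (1) with bounded $\mu_2$ allows only $O(1/n)$ per sample. We reach this precision by showing that a Lipschitz envelope of the loss is itself a codelength.

That step uses Lemma 2, which carries McMullen's inequality [14] over to log-concave location families. See [15] for the log-concave approach to that inequality and [16] for its meaning in Gaussian coding. The Cauchy–Schwarz step in (9) is the one behind the cutoff rate in channel coding [17].

### B. Organization of the Paper

Sections II and III define the estimator and the properties under study. Section IV states the results, and Section V gives examples. Section VI contains the proofs, and Section VII concludes. The Appendix states the published results that we use.

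## II. Lasso Under Log-Concave Noise

Throughout, $\rho:\mathbb R\to\mathbb R$ is even and convex, $f=e^{-\rho}$ is a probability density, and $\rho$ grows at most polynomially. Then $\rho'$ also grows at most polynomially, and $\rho(z)\ge|z|/C-C$ for some $C$. For a vector $y$ we write $\rho(y)=\sum_i\rho(y_i)$ and $F(y)=e^{-\rho(y)}$. The symbol $|\cdot|$ denotes the Euclidean norm.

The data are $Y=X\theta^*+\xi$. The $n\times m$ design $X$ has nonzero columns $X_j$, and the noise $\xi$ is independent of $X$ with density $F$. The model is $p_\theta(Y|X)=F(Y-X\theta)$, and $p_*=p_{\theta^*}$. As in [1], put

$$L(\theta|X)=\mu_1\|\theta\|_{w,1}+\mu_2,\qquad \|\theta\|_{w,1}=\sum_jw_j|\theta_j|,\qquad w_j=\frac{|X_j|}{\sqrt n},$$

with $\mu_1>0$ and $\mu_2\ge0$. The lasso estimator $\hat\theta$ is any measurable minimizer of $\rho(Y-X\theta)+L(\theta|X)$. The minimum value is written $-\log p_2(Y|X)$.

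Let $s=\rho'(\xi_1)$ be the score. The constants in Table I are

$$J=Es^2,\qquad V=\sup_{t\ne0}\frac{2\log Ee^{ts}}{t^2},\qquad \kappa=\sup_{z\ne z'}\frac{\rho'(z)-\rho'(z')}{z-z'}.$$

Here $0<J<\infty$, while $V$ and $\kappa$ may be infinite.

In *Gaussian design*, the rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. The single-sample conditional Rényi divergence of [1] between $p_*$ and $p_\theta$ then depends only on $r(\theta)=|\Sigma^{1/2}(\theta-\theta^*)|$. It equals $d_\lambda(r(\theta))$, where

$$d_\lambda(r)=-\frac{\log Z_\lambda(r)}{1-\lambda},\qquad Z_\lambda(r)=EB_\lambda(rh_1),\qquad B_\lambda(u)=\int f(y)^\lambda f(y-u)^{1-\lambda}dy.$$

Here and below, $h\sim N(0,I_n)$ is independent of everything else.

## III. Barron and Cover's Theory for Lasso

**Definition 1.** We consider three properties of the penalty $L$.

- It has the *risk bound of order $\lambda$* if, in Gaussian design with any $\Sigma$ and $\theta^*$,
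$$nE\,d_\lambda(r(\hat\theta))\le E\log\frac{p_*(Y|X)}{p_2(Y|X)}.\tag{2}$$
- It satisfies *Kraft's inequality* if $\int p_2(y|X)\,dy\le1$ for every $X$.
- It is *codelength valid* [1, Def. 8] if, for every $X$, there are a countable $\widetilde\Theta\subset\mathbb R^m$ and lengths $\tilde L$ with $\sum e^{-\tilde L(\tilde\theta)}\le1$ such that, for all $Y$,
$$-\log p_2(Y|X)\ge\inf_{\tilde\theta\in\widetilde\Theta}\{\rho(Y-X\tilde\theta)+\tilde L(\tilde\theta)\}.$$

The first two properties together make lasso BC-proper. Inequality (2) is stronger in form than the bound in [1], which conditions on the typical set

$$A^n_\epsilon=\{X:\ |w_j^2/\Sigma_{jj}-1|\le\epsilon\text{ for all }j\}$$

and has a remainder term.

**Definition 2** ([1, Def. 7])**.** Let $\beta,\epsilon\in(0,1)$ and $0<\lambda\le1-\beta$. The penalty is *restricted risk valid* if, for each $\Sigma$ and $\theta^*$, there are $\widetilde\Theta$ and $\tilde L$, not depending on $X$, with $\sum e^{-\beta\tilde L(\tilde\theta)}\le1$ and the following property. For all $X\in A^n_\epsilon$ and all $Y$,

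$$\sup_\theta\{nd_\lambda(r(\theta))-\rho(Y-X\theta)-L(\theta|X)\}\le\sup_{\tilde\theta\in\widetilde\Theta}\{nd_\lambda(r(\tilde\theta))-\rho(Y-X\tilde\theta)-\tilde L(\tilde\theta)\}.\tag{3}$$

## IV. Main Results

### A. The Three Thresholds

Asymptotic statements refer to sequences with

$$n,m\to\infty,\qquad\log m=o(n),\qquad\mu_2=o(\log m).\tag{4}$$

This permits $n\ll m$.

**Theorem 1.** *Fix $\rho$ as in Section II, $\lambda\in(0,1/4]$ and $c>0$. Assume (4), and let $\mu_1=\sqrt{2cn\log m}$ and $\mu_2\to\infty$. For all large $n$:*

*(a) The risk bound of order $\lambda$ holds if $c>J$ and fails if $c<J$.*

*(b) Kraft's inequality holds if $c>V$ and fails if $c<V$.*

*(c) The penalty is codelength valid if $c>\kappa$ and is not if $c<\kappa$.*

The three negative statements do not need $\mu_2\to\infty$. The failure in (a) holds for every $\lambda\in(0,1)$, and also for the conditional bound of [1] with fixed $\epsilon$.

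**Lemma 1.** *We have $J\le V\le\kappa$, and $J=\kappa$ if and only if $f$ is Gaussian. If $\rho$ is Lipschitz, then $V<\kappa$.*

The positive parts of (a) and (b) have finite-sample forms.

**Theorem 2.** *Fix $\rho$ as in Section II and $\delta>0$.*

*(a) There is $C=C(\rho,\delta)$ with the following property. Suppose that*

$$n\ge C\log2m,\qquad\mu_1\ge(1+\delta)\sqrt{2Jn\log2m},\qquad\mu_2\ge C.$$

*Then, in Gaussian design, for all $\Sigma$, $\theta^*$, $\lambda\in(0,1)$ and $\tau>0$,*

$$\tfrac43(1-\lambda)\,nE\,d_\lambda(r(\hat\theta))\le E\log\frac{p_*}{p_2},$$

$$\Pr\Big(\tfrac43(1-\lambda)\,d_\lambda(r(\hat\theta))>\frac1n\log\frac{p_*}{p_2}+\tau\Big)\le Ce^{-n\min(\tau,1)/C}.$$

*(b) For all $n$ and $m$, Kraft's inequality holds if $\mu_1\ge(1+\delta)\sqrt{2Vn\log2m}$ and $\mu_2\ge\log(1+1/\delta)$.*

For $\lambda\le1/4$, part (a) gives (2). For the Bhattacharyya divergence, it gives (2) with a factor $3/2$ on the right. The redundancy is at most $\mu_1\sum_j\Sigma_{jj}^{1/2}|\theta^*_j|+\mu_2$, as is seen by inserting $\theta=\theta^*$.

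### B. Application to Laplace Noise

**Theorem 3.** *Let $f(z)=e^{-|z|}/2$.*

*(a) For every $\lambda\in(0,1)$ and $\delta>0$ there is $C=C(\lambda,\delta)$ such that Kraft's inequality and the risk bound of order $\lambda$ both hold whenever*

$$n\ge C\log2m,\qquad\mu_1\ge(1+\delta)\sqrt{2n\log2m},\qquad\mu_2\ge C.$$

*(b) Under (4), codelength validity requires $\mu_1\ge(1-o(1))n$.*

*(c) Under (4), restricted risk validity with any fixed $(\lambda,\beta,\epsilon)$ requires $\mu_1\ge n/10$ for all large $n$.*

Thus both tools of [1] overestimate the necessary coefficient by a factor of order $\sqrt{n/\log m}$. Since $\|X\theta\|_1\le n\|\theta\|_{w,1}$, the choice $\mu_1=n$ makes $\theta=0$ a minimizer for all data.

## V. Examples

**TABLE II. The three constants for some noise laws**

| noise | $J$ | $V$ | $\kappa$ |
|---|---|---|---|
| Gaussian, variance $\sigma^2$ | $\sigma^{-2}$ | $\sigma^{-2}$ | $\sigma^{-2}$ |
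| logistic | $1/3$ | $1/3$ | $1/2$ |
| Laplace | $1$ | $1$ | $\infty$ |
| $f\propto\exp(-\lvert z\rvert^p)$, $p>2$ | finite | $\infty$ | $\infty$ |

For Gaussian noise, [1] requires $c\sigma^2\ge(\lambda+8)/(8(1-\lambda))$ in the limit $\epsilon\to0$. For $\lambda\le1/4$, the sharp value is $1$.

For logistic noise, $s=\tanh(\xi_1/2)$ is uniform on $(-1,1)$, which gives the stated values. Here two-stage codes lose a factor $\sqrt{3/2}$ in $\mu_1$ although $\rho$ is smooth.

In the last row, integration over $z\in[t,t+1]$ shows that $\log Ee^{ts}$ grows at least like $t^p$. So, for $\lambda\le1/4$, Condition 2 holds at the usual scale, while no value of $c$ gives Condition 1.

The three constants can also be finite and distinct. Take $\rho'(z)=\min\{(z-M)_+,1\}$ for $z\ge0$. Then $V<\kappa=1$ by Lemma 1. Both $Es^2$ and $Es^4$ have order $1/M$, so the fourth cumulant of $s$ is positive for large $M$, and hence $J<V$.

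## VI. Proofs of Theorems and Lemmas

The letter $C$ denotes a constant that may increase from line to line. It never depends on $n$, $m$, $\Sigma$ or $\theta^*$. We write $S=(\rho'(\xi_i))_{i\le n}$, and $\mathbf e_j$ for the coordinate vectors.

### A. Proof of Lemma 1

The score is symmetric, so $Ee^{ts}\ge1+t^2J/2$. Letting $t\to0$ gives $V\ge J$.

Suppose $\kappa<\infty$. Then $\rho(z-t)\le\rho(z)-t\rho'(z)+\kappa t^2/2$, and so

$$1=Ee^{\rho(\xi_1)-\rho(\xi_1-t)}\ge Ee^{ts-\kappa t^2/2}.\tag{5}$$

Hence $V\le\kappa$. Integration by parts gives $J=E\rho''(\xi_1)$. Since $f>0$, we have $J=\kappa$ exactly when $\rho''=\kappa$ almost everywhere.

Now let $\rho$ be Lipschitz. Then $s$ is bounded and $V<\infty$, so we may assume $\kappa<\infty$. The Taylor remainder $\rho(z-t)-\rho(z)+t\rho'(z)$ vanishes as $z\to\infty$, so (5) is strict for each $t\neq0$. The continuous function $2t^{-2}\log Ee^{ts}$ is therefore below $\kappa$ everywhere. It tends to $J<\kappa$ at zero and to $0$ at infinity, so $V<\kappa$. ∎

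### B. A Bound on the Kraft Integral

**Lemma 2.** *Let $T\subset\mathbb R^n$ be compact and convex with $0\in T$. Put $N_T(e)=\inf\{b\ge0:e\in bT\}$ and $W=E\max_{e\in T}e\cdot S$. For $\mu>W$,*

$$\int\sup_eF(y-e)e^{-\mu N_T(e)}dy\le\frac\mu{\mu-W}.$$

*Proof:* The function $F_b(y)=\max_{e\in bT}F(y-e)$ is jointly log-concave in $b\ge0$ and $y$. By Prékopa's theorem, $\Psi(b)=\int F_b$ is log-concave, and $\Psi(0)=1$.

At almost every $y$, the quotient $(F_b(y)-F(y))/b$ tends to $F(y)\max_{e\in T}\sum_ie_i\rho'(y_i)$ as $b\downarrow0$. For $b\le1$, it is dominated by a polynomial times an exponentially decreasing function of $|y|$. Thus $\Psi'(0+)=W$, and log-concavity gives $\Psi(b)\le e^{bW}$.

Finally,

$$F(y-e)e^{-\mu N_T(e)}\le\int_0^\infty\mu e^{-\mu b}F_b(y)\,db,$$

because $F_b(y)\ge F(y-e)$ for $b\ge N_T(e)$. Integration over $y$ completes the proof. ∎

### C. Properties of the Rényi Divergence

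Call $a:[0,\infty)\to[0,\infty)$ *regular* if it is continuous, nondecreasing and unbounded, $a(0)=0$, and, for some $C$,

$$\min(r^2,1)/C\le a(r)\le C+C\log(1+r).$$

**Lemma 3.** *For $\lambda\in(0,1)$, $Z_\lambda(r)$ is nonincreasing, and $rZ_\lambda(r)$ increases to a finite positive limit. Moreover $(1-\lambda)d_\lambda\le d_{1/2}/2$, and $d_\lambda$ is regular for $\lambda\ge1/2$.*

*Proof:* The function $B_\lambda$ is even, positive and integrable, and it is log-concave by Prékopa's theorem. So $Z_\lambda$ is continuous and nonincreasing. The identity

$$rZ_\lambda(r)=(2\pi)^{-1/2}\int B_\lambda(u)e^{-u^2/2r^2}du$$

gives the second assertion. It also shows that $d_\lambda$ is unbounded and grows at most logarithmically.

A change of variables gives $Z_\lambda=Z_{1-\lambda}$. By Cauchy–Schwarz, $Z_{1/2}^2\le Z_\lambda Z_{1-\lambda}=Z_\lambda^2$, which is the stated inequality.

The total variation distance between $f$ and $f(\cdot-u)$ is at least $\Pr(|\xi_1|\le|u|/2)$ and at most $\sqrt{2(1-B_{1/2}(u))}$. Hence $1-B_{1/2}(u)\ge\min(u^2,1)/C$. This gives the lower bound for $d_{1/2}$, and $d_\lambda$ is nondecreasing in $\lambda$. ∎

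### D. A Uniform Deviation Bound

**Lemma 4.** *Fix a regular function $a$ and constants $b_0,K,\delta>0$, $\beta,\gamma\in(0,1]$ and $0<\omega<1/\gamma$. Put $b=b_0\sqrt n$. Let $R:\mathbb R^n\to\mathbb R$ be convex and $b$-Lipschitz with $R\le\rho$. Suppose that $\psi(r)=R(\xi-rh)-\rho(\xi)$ satisfies*

$$Ee^{-\beta\psi(\gamma r)}\le Ke^{-\beta na(r)}\qquad\text{for all }r\ge0.\tag{6}$$

*There is $C$, depending only on $\rho$, $a$ and the fixed constants, such that the following holds in Gaussian design. If $n\ge C\log2m$ and $\mu_1\ge(1+\delta)b\sqrt{2\log2m}$, then*

$$\Delta=\sup_\theta\{\omega na(r(\theta))-\rho(Y-X\theta)+\rho(\xi)-\mu_1\|\theta\|_{w,1}\}$$

*satisfies $E\Delta_+\le C$, and $\Pr(\Delta>Ck)\le Ce^{-k/C}$ for all integers $1\le k\le n$.*

*Proof:* Put $t=\sqrt{2\log2m}$, $\|\theta\|_*=\sum_j\Sigma_{jj}^{1/2}|\theta_j|$ and $u=\Sigma^{1/2}(\theta-\theta^*)$. Write $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries.

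*Step 1: Gaussian comparison.* By the chi-square tail bound and a union bound, $w_j\ge\Sigma_{jj}^{1/2}/(1+\delta)$ for all $j$, except with probability $me^{-n/C}$. This probability is exponentially small in $n$ under our assumption. Outside this event, $\Delta$ is at most

$$\Delta'=\sup_\theta\{\omega na(|u|)-R(\xi-Gu)+\rho(\xi)-bt\|\theta\|_*\}.$$

Let $g\sim N(0,I_m)$ be independent of $\xi$ and $h$. We claim that $\Pr(\Delta'>x)\le2\Pr(\Delta''\ge x)$, where

$$\Delta''=\sup_\theta\{\omega na(|u|)-\psi(|u|)+b(g\cdot u)_+-bt\|\theta\|_*\}.$$

To see this, condition on $\xi$ and restrict $u$ to a closed ball. Write $R$ as a countable supremum of affine functions, whose slopes $v$ satisfy $|v|\le b$. Apply Gordon's inequality to finitely many of them, and use $|v|\,g\cdot u\le b(g\cdot u)_+$. The finite maxima increase to $R$ uniformly on compact sets, by Dini's theorem. Pass to this limit, and then let the radius of the ball tend to infinity.

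*Step 2: Removing the dimension.* Let $D$ be the distance from $g$ to the set

$$\mathcal P=\{z:\ z\cdot\Sigma^{1/2}\theta^*=0,\ \ |(\Sigma^{1/2}z)_j|\le t\,\Sigma_{jj}^{1/2}\text{ for all }j\}.$$

Every $z\in\mathcal P$ has $z\cdot u\le t\|\theta\|_*$. Hence $(g\cdot u)_+\le t\|\theta\|_*+D|u|$, and

$$\Delta''\le\sup_{r\ge0}\{\omega na(r)-\psi(r)+bDr\}.\tag{7}$$

Let $g_\perp$ be the projection of $g$ orthogonal to $\Sigma^{1/2}\theta^*$. Then $\Pr(g_\perp\notin\mathcal P)\le me^{-t^2/2}=1/2$. So the distance from $g_\perp$ to $\mathcal P$ is a $1$-Lipschitz function of $g$ with median zero. The vector $g-g_\perp$ has at most one degree of freedom. Gaussian concentration therefore gives $\Pr(D>x)\le2e^{-x^2/8}$.

*Step 3: The supremum over $r$.* Choose $\eta\in(0,1)$ with $(1-\eta)^2/\gamma\ge\omega$. Let $r_j$ be the smallest $r$ with $na(r)=j$. Regularity gives $br_k\le C\sqrt k$ for $k\le n$. Let $v$ be a subgradient of $R$ at $\xi$, so that $|v|\le b$. Consider the event

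$$\psi(\gamma r_j)\ge(1-\eta)j\ \text{ for all }j\ge k,\qquad\psi(0)\ge-k,\qquad v\cdot h\le b\sqrt k,\qquad bDr_k\le\eta(1-\eta)k.$$

By (6), Markov's inequality and Step 2, it fails with probability at most

$$K\sum_{j\ge k}e^{-\beta\eta j}+Ke^{-\beta k}+e^{-k/2}+2e^{-k/C}\le Ce^{-k/C}.$$

We work on this event.

If $r\le r_k$, then $\psi(r)\ge\psi(0)-r\,v\cdot h\ge-Ck$. So the expression in (7) is at most $Ck$.

Now let $r\ge r_k$. The function $\psi$ is convex and $\psi(0)\le0$, so $\psi(r)/r$ is nondecreasing. Therefore

$$\psi(r)\ge\frac r{\gamma r_j}(1-\eta)j\qquad\text{whenever }j\ge k\text{ and }r_j\le r.$$

Taking $j=k$ gives $bDr\le\eta\psi(r)$. Taking $j=\lfloor na(r)\rfloor$ then gives

$$\psi(r)-bDr\ge(1-\eta)^2j/\gamma\ge\omega(na(r)-1).$$

So the expression in (7) is at most $\omega$. This proves the tail bound.

*Step 4: The expectation.* Put $U=|Y-X\theta|+\sqrt n\|\theta\|_{w,1}$. Since $\mu_1\ge b_0\sqrt n$,

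$$\rho(Y-X\theta)+\mu_1\|\theta\|_{w,1}\ge U/C-Cn.$$

Let $\chi$ be the minimum of the variables $|X_j|/\Sigma_{jj}^{1/2}$ and, if $\theta^*\ne0$, the variable $|X\theta^*|/|\Sigma^{1/2}\theta^*|$. Each is the norm of a standard Gaussian vector, so $\Pr(\chi\le x)\le(m+1)x$.

We have $\|\theta\|_*\le U/\chi$ and $|X\theta^*|\le U+|\xi|$. Hence $r(\theta)\le(2U+|\xi|)/\chi$. Use the logarithmic growth of $a$ and maximize over $U\ge0$ to obtain

$$\Delta\le Cn\{\log2n+\log(1+|\xi|)+\log(1+1/\chi)\}+|\rho(\xi)|.$$

Thus $E\Delta_+^2\le Cn^4$. Sum the tail bound up to $k=n$, and apply Cauchy–Schwarz on $\{\Delta>Cn\}$. This gives $E\Delta_+\le C+Cn^2e^{-n/C}\le C$. ∎

By the definition of $p_2$,

$$\omega na(r(\hat\theta))\le\log(p_*/p_2)-\mu_2+\Delta.\tag{8}$$

### E. Proof of Theorem 2

For (b), apply Lemma 2 to the convex hull $T$ of the vectors $\pm X_j/w_j$. Then $N_T(X\theta)\le\|\theta\|_{w,1}$. Each of these $2m$ vectors has norm $\sqrt n$, so the sub-Gaussian maximal inequality gives $W\le\sqrt{2Vn\log2m}$. Hence $\int p_2\le e^{-\mu_2}(1+1/\delta)\le1$.

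For (a), define $\delta'$ by $(1+\delta')^2=1+\delta$, and put

$$b=(1+\delta')\sqrt{Jn},\qquad R(y)=\min_e\{\rho(y-e)+b|e|\}.$$

This function is convex, $b$-Lipschitz and at most $\rho$. For the Euclidean unit ball, $W=E|S|\le\sqrt{Jn}$. Lemma 2 thus gives $\int e^{-R}\le K^2$, where $K^2=1+1/\delta'$.

Let $h'$ be an independent copy of $h$. A change of variables and Cauchy–Schwarz give

$$\begin{aligned}Ee^{-\psi(r/\sqrt2)/2}&=\int e^{-R(y)/2}\,E\sqrt{F(y+rh/\sqrt2)}\,dy\\&\le K\Big(E\int\sqrt{F(y+rh/\sqrt2)\,F(y+rh'/\sqrt2)}\,dy\Big)^{1/2}=KZ_{1/2}(r)^{n/2}.\end{aligned}\tag{9}$$

This is (6) with $a=d_{1/2}/2$, $\beta=1/2$ and $\gamma=1/\sqrt2$. Apply Lemma 4 with $\delta'$ in place of $\delta$ and with $\omega=4/3<\sqrt2$. Both assertions follow from (8) and the inequality $(1-\lambda)d_\lambda\le a$. ∎

### F. Proof of Theorem 1(a)

The positive part follows from Theorem 2(a). Let $c<J$, and take $\Sigma=I_m$ and $\theta^*=0$. Then $\log(p_*/p_2)=\mu_2-\Gamma$, where

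$$\Gamma=\sup_\theta\{\rho(\xi)-\rho(\xi-X\theta)-\mu_1\|\theta\|_{w,1}\}\ge0.\tag{10}$$

We show that $\Gamma/(1+\mu_2)\to\infty$ in probability. The redundancy then tends to $-\infty$, even after conditioning on an event of probability tending to one. Since the risk is nonnegative, this suffices.

We have $|S|^2/n\to J$ in probability. Put $\bar S=S/|S|$, and let $j_*$ maximize $X_j\cdot\bar S$. Given $\xi$, these inner products are independent standard normal variables. They are also independent of the components of the columns orthogonal to $\bar S$. Adding an independent standard normal component along $\bar S$, we can therefore write

$$X_{j_*}=\zeta+\tau\bar S,$$

where $\zeta\sim N(0,I_n)$ is independent of $\xi$. Both $\tau$ and $X_{j_*}\cdot\bar S$ equal $(1+o_P(1))\sqrt{2\log m}$. In particular $w_{j_*}\to1$ in probability.

Choose $\alpha$ with $(1+\mu_2)/\sqrt{\log m}\ll\alpha\ll\sqrt{\log m}$, and insert $\theta=\alpha\mathbf e_{j_*}/\sqrt n$ in (10). With $Q(v)=\rho(\xi-v)-\rho(\xi)+S\cdot v$, we get

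$$\Gamma\ge\alpha\sqrt{2\log m}\,\big(\sqrt J-\sqrt c+o_P(1)\big)-Q(\alpha X_{j_*}/\sqrt n).$$

The function $Q$ is convex and nonnegative, so

$$Q(\alpha X_{j_*}/\sqrt n)\le\tfrac12Q(2\alpha\zeta/\sqrt n)+\tfrac12Q(\eta S),\qquad\eta=\frac{2\alpha\tau}{\sqrt n\,|S|}=o_P(1).$$

It remains to show that both terms are $o_P(\alpha\sqrt{\log m})$.

For the first, let $D_f(u)=E\rho(\xi_1-u)-E\rho(\xi_1)$. Since $Es=0$ and $f'=-\rho'f$,

$$|D_f'(u)|=\Big|\int\rho'(y)\{f(y+u)-f(y)\}dy\Big|\le|u|\sup_{|v|\le|u|}E|\rho'(\xi_1-v)\,s|\le C|u|(1+|u|)^C.$$

Hence $EQ(2\alpha\zeta/\sqrt n)=nED_f(2\alpha\zeta_1/\sqrt n)=O(\alpha^2)$, which is small enough.

For the second, convexity gives $Q(\eta S)/\eta\le Q(\eta_0S)/\eta_0$ for $0<\eta\le\eta_0$. The quantity $EQ(\eta_0S)/(n\eta_0)$ does not depend on $n$. It tends to zero with $\eta_0$, by dominated convergence and the almost everywhere differentiability of $\rho$. Hence $Q(\eta S)=o_P(n\eta)=o_P(\alpha\sqrt{\log m})$. ∎

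### G. Proof of Theorem 1(b)

The positive part follows from Theorem 2(b). Let $c<V$, and choose $t>0$ with $\log Ee^{ts}>ct^2/2$.

The difference quotient $\sigma=\{\rho(\xi_1)-\rho(\xi_1-\eta)\}/\eta$ increases almost surely to $s$ as $\eta\downarrow0$. So we can fix $\eta>0$ such that $\Lambda(t):=\log Ee^{t\sigma}>ct^2/2$.

The function $\Lambda$ is convex and lower semicontinuous, so it is the Legendre transform of its Legendre transform $\Lambda^*\ge0$. Hence there is $x>0$ with

$$\Lambda^*(x)<tx-ct^2/2\le x^2/(2c).$$

Choose $\gamma$ strictly between $\Lambda^*(x)$ and $x^2/(2c)$, and put $q=\lceil e^{\gamma l}\rceil$.

Let $M$ be the expected maximum of $q$ independent sums, each consisting of $l$ independent copies of $\sigma$. Let $\pi$ be the probability that one such sum is at least $lx$. Cramér's theorem gives $q\pi\to\infty$ as $l\to\infty$. Therefore

$$M\ge lx\{1-(1-\pi)^q\}-lE|\sigma|\,(1-\pi)^{q-1}=(1-o(1))lx.$$

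Since $2c\gamma<x^2$, we can fix $l$ such that $M>\sqrt{2cl\log q}$.

Put $k=\lfloor\log m/\log q\rfloor$. By (4), $kql\le n$ for large $n$. Arrange $kql$ rows in $k$ groups, each made of $q$ blocks of $l$ rows. For every choice of one block from each group, take the indicator of the chosen rows as a column. This gives $q^k\le m$ columns, and we repeat columns to reach $m$. Every weight is $w_j=\sqrt{kl/n}$.

For this design, define $\Gamma$ by (10). Insert $\theta=\eta\mathbf e_j$, where column $j$ uses the block with the largest sum in each group. Then

$$E\Gamma\ge\eta\big(kM-\sqrt{2ckl\log m}\big)=\eta k\big(M-\sqrt{2cl\log q}+o(1)\big)\ge(\log m)/C.$$

By Jensen's inequality, $\int p_2=e^{-\mu_2}Ee^\Gamma\ge e^{E\Gamma-\mu_2}\to\infty$. ∎

### H. Proof of Theorem 1(c)

For the positive part, we use the code of [4]. Round each $\theta_j$ independently and without bias to a neighboring multiple $\tilde\theta_j$ of $\nu/w_j$. Use the lengths $\tilde L(\tilde\theta)=\nu^{-1}\|\tilde\theta\|_{w,1}\log4m+\log2$, which satisfy Kraft's inequality on this lattice. The curvature bound gives

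$$E\{\rho(Y-X\tilde\theta)+\tilde L(\tilde\theta)\}\le\rho(Y-X\theta)+\Big(\frac{\kappa n\nu}2+\frac{\log4m}\nu\Big)\|\theta\|_{w,1}+\log2.$$

Optimizing $\nu$ shows that $\mu_1\ge\sqrt{2\kappa n\log4m}$ and $\mu_2\ge\log2$ suffice.

The negative part rests on the following lemma, which applies to every codebook.

**Lemma 5.** *Fix $\delta\in(0,1)$ and $z\in\mathbb R$. Suppose that*

$$\varphi(u)=\tfrac12\{\rho(z+u)+\rho(z-u)\}-\rho(z)$$

*is positive for $u\ne0$. Put $N=\lfloor n/2\rfloor$ and $H=\log(\delta^2m/3)$. Define $\alpha_0>0$ by $2N\varphi(\alpha_0)=H$, and put $\alpha=\alpha_0/(1-\delta)$. Under (4), for large $n$, codelength validity implies*

$$\mu_1(\alpha-u)\ge H-2N\varphi(u)-\mu_2\qquad\text{for all }0\le u<\alpha.\tag{11}$$

*Proof:* A random choice and Hoeffding's inequality give $\sigma_1,\dots,\sigma_m\in\{\pm1\}^N$ with $|\sigma_j\cdot\sigma_{j'}|\le\delta^2N/2$ for $j\ne j'$.

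Any $v\in[-1,1]^N$ satisfies $\sigma_j\cdot v>\delta N$ for at most $2/\delta^2$ indices $j$. Indeed, if there are $k$ such indices, then summing over them and using Cauchy–Schwarz gives $k^2\delta^2\le k+k^2\delta^2/2$.

Let column $j$ of $X$ be $(\sigma_j,\sigma_j)$, and consider the responses

$$Y^{(j)}=(\alpha\sigma_j+z\mathbf 1,\ \alpha\sigma_j-z\mathbf 1).$$

If $n$ is odd, append a zero row and a zero response. Then $w_j\le1$. With $v=\sum_k\theta_k\sigma_k$,

$$\rho(Y^{(j)}-X\theta)=\rho_0+2\sum_{i\le N}\varphi(\alpha\sigma_{ji}-v_i),\tag{12}$$

where $\rho_0$ depends on neither $j$ nor $\theta$.

Let $\bar v$ be $v$ clipped coordinatewise to $[-\alpha,\alpha]$. Since $\varphi$ is even and convex, clipping and Jensen's inequality bound (12) below by

$$\rho_0+2N\varphi(\alpha-\sigma_j\cdot\bar v/N).$$

For each $\theta$, this is at least $\rho_0+H$ for all but at most $2/\delta^2$ indices $j$.

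At most $e^H$ codewords have length at most $H$. Together they exclude at most $2m/3$ indices. Fix an index $j$ that is not excluded. Every codeword then has total length at least $\rho_0+H$ on $Y^{(j)}$. On the other hand, the lasso objective at $\theta=(\alpha-u)\mathbf e_j$ is at most

$$\rho_0+2N\varphi(u)+\mu_1(\alpha-u)+\mu_2.$$

Codelength validity now gives (11). ∎

Let $c<\kappa$, and regard $\rho''$ as a positive measure. If it has a singular part, its symmetric derivative is infinite at some point $z$. Otherwise its density exceeds $c$ at some Lebesgue point $z$. Since $2\varphi(u)=\int_0^u\rho''((z-v,z+v))\,dv$, in both cases

$$2\varphi(u)/u^2\to\kappa'\in(c,\infty]\qquad(u\downarrow0).$$

So Lemma 5 applies, with $H\sim\log m$ and $\alpha_0\to0$.

If $\kappa'=\infty$, then $\alpha_0=o(\sqrt{H/n})$. Taking $u=0$ in (11) gives $\mu_1/\sqrt{n\log m}\to\infty$.

If $\kappa'<\infty$, then $\alpha_0\sim\sqrt{2H/(n\kappa')}$. Taking $u=(1-\eta)\alpha_0$ with $\eta\in(0,1)$ gives

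$$\liminf\frac{\mu_1}{\sqrt{2\kappa'n\log m}}\ge\frac{2\eta-\eta^2}{2\eta+2\delta/(1-\delta)}.$$

The right side approaches one if we let $\delta\to0$ and then $\eta\to0$.

Both cases contradict $\mu_1=\sqrt{2cn\log m}$. The argument applies to any subsequence, so validity fails for all large $n$. ∎

### I. Proof of Theorem 3

*(a)* The score is a fair sign, so $V=1$, and Kraft's inequality follows from Theorem 2(b).

For the risk bound, put $\lambda'=(1+\lambda)/2$. The function $\rho$ is $\sqrt n$-Lipschitz on $\mathbb R^n$, so we may take $R=\rho$ and $b_0=1$ in Lemma 4. Then (6) holds with equality for $a=d_{\lambda'}$, $\beta=1-\lambda'$ and $\gamma=K=1$. By (8), it suffices to show that

$$\omega:=\sup_{r>0}d_\lambda(r)/d_{\lambda'}(r)<1.$$

The ratio is continuous. It is below one at each $r>0$ by the strict form of Jensen's inequality, since the likelihood ratio is not constant. By Lemma 3, it tends to $(1-\lambda')/(1-\lambda)=1/2$ as $r\to\infty$. Direct integration gives $B_\lambda(u)=1-\lambda(1-\lambda)u^2/2+O(|u|^3)$, so the ratio tends to $\lambda/\lambda'<1$ as $r\to0$. Hence $\omega<1$.

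*(b)* Apply Lemma 5 with $z=0$, so that $\varphi(u)=|u|$ and $\alpha_0=H/(2N)$. Taking $u=0$ gives $\mu_1\ge(1-\delta-o(1))n$ for every $\delta>0$.

*(c)* Take $\Sigma=I_m$ and $\theta^*=0$, and let $(\widetilde\Theta,\tilde L)$ be as in Definition 2. Draw $X$ from the Gaussian design, and draw an index $\iota$ uniformly and independently. Put $\alpha=(\log m)/n$ and $Y=\alpha X_\iota$.

Cancel the constant $n\log2$ from both sides of (3), and call the resulting right side $\Phi$. The left side, evaluated at $\theta=\alpha\mathbf e_\iota$, shows that

$$\Phi\ge-\mu_1\alpha w_\iota-\mu_2\qquad\text{on }A^n_\epsilon.\tag{13}$$

Write $Z=Z_{1-\beta}$ and $M(r)=Ee^{-\beta r|h_1|}$. Since $d_\lambda\le d_{1-\beta}$ and the codebook does not depend on $X$,

$$Ee^{\beta\Phi}\le\sum_{\tilde\theta}e^{-\beta\tilde L(\tilde\theta)}\,\frac1m\sum_j\Big(\frac{M(r_j)}{Z(|\tilde\theta|)}\Big)^n,\qquad r_j=|\tilde\theta-\alpha\mathbf e_j|.\tag{14}$$

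For Laplace noise, the function $D_f$ of Section VI-F is $D_f(u)=|u|-1+e^{-|u|}$. It satisfies $D_f(u)\le u^2/2$, and $D_f(u)<|u|$ for $u\ne0$. By Jensen's inequality,

$$Z(r)\ge Ee^{-\beta D_f(rh_1)}\ge e^{-\beta r^2/2}.$$

Since $E|h_1|>1/2$, we can fix $r_0\in(0,1/18]$ such that $M(r)\le e^{-\beta r/2}$ on $[0,r_0]$.

The ratio $Ee^{-\beta D_f(rh_1)}/M(r)$ is continuous and exceeds one for $r>0$. As $r\to\infty$, it tends to $\int e^{-\beta D_f}/\int e^{-\beta|u|}>1$. Hence there is $\vartheta<1$ with $M(r)/Z(r)\le\vartheta$ for all $r\ge r_0$.

We now bound the ratio in (14), using $|\tilde\theta|\le r_j+\alpha$ and Lemma 3.

- If $r_j<\alpha/2$, the ratio is at most $e^{9\beta\alpha^2/8}$. For each $\tilde\theta$, this case occurs for at most one $j$.
- If $\alpha/2\le r_j\le r_0$, then $|\tilde\theta|\le3r_j$. The ratio is at most $e^{-\beta r_j/2+9\beta r_j^2/2}\le e^{-\beta r_j/4}\le e^{-\beta\alpha/8}$.
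- If $r_j>r_0$, then $Z(|\tilde\theta|)\ge Z(r_j)/(1+\alpha/r_0)$. The ratio is at most $\vartheta(1+\alpha/r_0)$, which is at most $e^{-\beta\alpha/8}$ for large $n$.

Since $n\alpha=\log m$ and $\alpha\to0$, we obtain

$$Ee^{\beta\Phi}\le m^{-\beta/8}+m^{-1+o(1)}.$$

By Markov's inequality, $\Phi\le-(\log m)/9$ with probability tending to one. Also $\Pr(A^n_\epsilon)\to1$ by a union bound, and $w_\iota\to1$ in probability. Together with (13) and $\mu_2=o(\log m)$, these facts give $\mu_1\ge(1/9-o(1))n$. ∎

## VII. Conclusion

For known, even, log-concave noise with $\rho$ of polynomial growth, we found the leading coefficients at which lasso acquires a risk bound, becomes a code, and becomes codelength valid. For Gaussian noise the three agree. For Laplace noise, lasso is BC-proper at the usual penalty level, and neither validity condition of [1] can establish this.

Several questions remain. For general noise, we proved (2) with leading constant one only for $\lambda\le1/4$. We did not treat the boundary values of $c$ or optimize the constants $C$. Our lower bound for restricted risk validity covers Laplace noise only.

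## Appendix: Published Results Used

**Prékopa's theorem** [18]. If a function of $(x,y)$ is log-concave, then its integral over $y$ is log-concave in $x$.

**Gordon's inequality** ([10], in the form of [11, Thm. II.1(i)]). Let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ have independent standard normal entries. Let $u$ and $v$ range over compact sets, and let $\phi$ be continuous. For every real $x$,

$$\Pr\Big(\min_u\max_v\{v^TGu+\phi(u,v)\}<x\Big)\le2\Pr\Big(\min_u\max_v\{|u|\,h\cdot v+|v|\,g\cdot u+\phi(u,v)\}\le x\Big).$$

**Gaussian concentration** [19]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $x\ge0$ with probability at most $e^{-x^2/2}$.

**Cramér's lower bound** [20, Cor. 2.2.19]. Let $\sigma_i$ be i.i.d. real random variables, and let $\Lambda^*$ be the Legendre transform of their cumulant generating function. Then

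$$\liminf_{l\to\infty}\frac1l\log\Pr\Big(\sum_{i\le l}\sigma_i\ge lx\Big)\ge-\Lambda^*(x).$$

**Differentiation of measures** [21, Ch. 7]. The symmetric derivative of a locally finite, absolutely continuous measure equals its density almost everywhere. That of a singular positive measure is infinite almost everywhere with respect to that measure.
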